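# Many Experts for the Price of One in Non-Stationary Dueling Bandits and Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DM²L method of Lu et al. tracks a drifting optimal ranker by running $\Theta(\log T)$ gradient methods with different step sizes. This multiplies time and memory by $\log T$, although every copy is fed the same sequence of vectors. We ask whether the overhead is necessary, and find that the answer depends on how memory is counted. A deterministic algorithm that stores $k$ vectors and forms linear combinations of them must miss the optimal dynamic regret by a factor of order $T^{1/(4k+2)}$. This exponent is exact, and optimal regret needs $\Omega(\log T)$ vectors. Yet all the experts can be stored as the digits of one counter. We obtain a deterministic algorithm with regret $O\big(\sqrt{|I|(\log(2T/|I|)+P_I)}\big)$ on every interval $I$, against every comparator sequence with path length $P_I$. In dimension $d$, it takes one projection and $O(d)$ worst-case time per round, and stores $O(d+\log T)$ words. For $\log T\le d\le T^{0.9}$, no deterministic algorithm can use asymptotically less memory, even for static regret. As a consequence, the regret rate of DM²L is attainable at the cost of a single dueling bandits gradient descent.

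**Keywords:** Dueling bandits · Dynamic regret · Time and space complexity.

## 1 Introduction

Online learning to rank improves a ranking model from user clicks. In the dueling bandits formulation [17], the learner compares its current ranker with a random perturbation, and moves toward the perturbation if it wins. This method, dueling bandits gradient descent (DBGD), stores one vector in $\mathbb R^d$ and takes $O(d)$ time per round.

When preferences drift, the right step size depends on the unknown path length of the optimal ranker. Lu et al. [13] therefore proposed DM²L, which keeps $N=\Theta(\log T)$ experts on a geometric grid of step sizes and averages them with exponential weights. They note that this adds $O(d\log T)$ time and space, and they measure the overhead in experiments. The same factor appears throughout non-stationary online learning.

The experts of DM²L look redundant, since they all receive the same update direction and only scale it differently. This raises two questions. How many vectors must be stored to adapt to an unknown path length? And must storing and updating them cost more than one run of DBGD?

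We answer the first question with a lower bound. Allow an algorithm to store $k$ vectors, to recombine them linearly in any way, and to choose the coefficients from the entire history. For fixed $k$, it still does no better, up to a constant, than a fixed geometric grid of $k$ step sizes. In particular, the number of experts in DM²L has the right order.

The answer to the second question is nevertheless no. We write the running sum of the update vectors in a redundant base-8 number system, whose digits are vectors of $O(d)$ bits each. The sum of the digits up to level $j$ then behaves like an expert with step size about $8^{-j}$. Its weight can be learned by counting the carries out of level $j$, and only two levels need a visit in any round. The resulting method works for all Lipschitz convex losses and also controls the regret on every time interval. Our results are theoretical, and we have not optimized the constants.

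## 2 Related Work

Yue and Joachims [17] introduced DBGD. Lu et al. [13] gave a dynamic regret bound of order $T^{3/4}\sqrt{1+C_T}$ for DM²L, where $C_T$ is the path length of the optimal rankers. Recent work obtains the same rate for arbitrary comparators, along with adaptive regret bounds [14]. Logarithmic pools of experts are also used in non-stationary bandit convex optimization [12].

The two-layer design comes from Ader [19]. Building on Zinkevich [21], Ader attains dynamic regret $O(\sqrt{T(1+P)})$ for all path lengths $P$ at once, which is minimax optimal. Strongly adaptive methods control static regret on every interval [8, 11]. The two guarantees were combined in [6, 18], with the bound $O(\sqrt{|I|(\log T+P_I)})$ in [18]. All these methods use $\Omega(d\log T)$ time per round and as many words of memory.

Three lines of work reduce this cost. Zhao et al. [20] need only one projection per round, but still update every expert. Jacobsen and Cutkosky [10] update in batches, which gives amortized time $O(d)$ but loses logarithmic factors in the regret and saves no memory. Lu and Hazan [15] use $O(\varepsilon^{-1}\log\log T)$ experts and lose a factor $|I|^{O(\varepsilon)}$. To our knowledge, no earlier method removes the overhead in time or in memory without a loss in regret, and no lower bound on the number of stored vectors was known.

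Several of our tools are borrowed. Restricting an algorithm to linear combinations of a few stored vectors is familiar in offline optimization [3], and playing orthogonally to the learner is the classical adversary for static regret [2]. Signed digits with delayed carries go back to Avizienis [4]. Our outer reduction combines conic lifting [1] with the constraint reduction of [6, 7], and our potential argument uses the Blackwell condition [5]. Bounding the variation of a path by betting on it at many scales is an idea from game-theoretic probability [16].

## 3 Problem Setup

Let $\mathbb B$ and $\mathbb S$ be the Euclidean unit ball and sphere, and let $\mathcal W\subseteq R\mathbb B\subset\mathbb R^d$ be closed and convex. The horizon $T$ is known.

**Dueling bandits.** In round $t$ the learner chooses $\mathbf w_t,\mathbf w_t'\in\mathcal W$ and observes which one wins. As in [13],
$$\Pr(\mathbf w\succ\mathbf w'\mid t)=f_t(\mathbf w,\mathbf w')=\sigma(v_t(\mathbf w)-v_t(\mathbf w')),$$
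where $\sigma$ is a link function and the utilities $v_t$ are fixed in advance. Let $\mathbf w_t^*$ maximize $v_t$. The dynamic regret on an interval $I\subseteq[T]$ is
$$\mathrm{DR}(I)=\sum_{t\in I}\big(f_t(\mathbf w_t^*,\mathbf w_t)+f_t(\mathbf w_t^*,\mathbf w_t')-1\big).$$
For a sequence $\mathbf z$, let $P_I(\mathbf z)=\sum_{t-1,t\in I}\|\mathbf z_t-\mathbf z_{t-1}\|$ be its path length on $I$. We write $C_I=P_I(\mathbf w^*)$ and $C_T=C_{[T]}$.

**The linear problem.** The experts and the meta algorithm of DM²L see a duel only through the vector $\mathbf g_t=\mathbb I_{\{\mathbf w_t'\succ\mathbf w_t\}}\mathbf u_t$, where $\mathbf u_t\in\mathbb S$ is the exploratory direction. Their joint task is to choose $\mathbf w_t\in\mathcal W$, receive $\mathbf g_t\in\mathbb B$, and keep
$$\mathrm{Reg}_I(\mathbf z)=\sum_{t\in I}\langle\mathbf g_t,\mathbf z_t-\mathbf w_t\rangle$$
small for all comparator sequences $\mathbf z$ in $\mathcal W$. We allow $\mathbf g_t$ to depend on $\mathbf w_t$ arbitrarily. Taking $-\mathbf g_t$ to be a subgradient therefore covers online convex optimization with 1-Lipschitz losses.

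**Cost.** A word has $O(\log(dT))$ bits, and standard word operations take unit time. As usual for gradient descent, real arithmetic within a round also takes unit time, and projections $\Pi_{\mathcal W}$ are counted separately. Our method stores no real numbers between rounds.

## 4 Method

We first determine how many experts are needed, then show how to run all of them at the cost of one, and finally return to duels.

### 4.1 The Number of Experts

In this subsection $\mathcal W=\mathbb B$. Define the *price* of an algorithm as
$$\sup_{\mathbf g,\mathbf z}\ \frac{\mathrm{Reg}_{[T]}(\mathbf z)}{\sqrt{T(1+P_{[T]}(\mathbf z))}}.$$
A constant price means minimax optimal regret for every path length.

**Definition 1.** A deterministic algorithm is a *$k$-vector algorithm* if it has subspaces $E_t\subseteq\mathbb R^d$, determined by $\mathbf g_1,\dots,\mathbf g_{t-1}$, such that
$$\dim E_t\le k,\qquad \mathbf w_t\in E_t,\qquad E_{t+1}\subseteq E_t+\mathbb R\mathbf g_t .$$

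Projection onto $\mathbb B$ is a rescaling, so the two layers of DM²L form an $N$-vector algorithm, with $E_t$ spanned by the experts. The definition also permits momentum, restarts, merging of experts, and step sizes that depend on the whole history.

**Theorem 1.** *Let $k\ge1$.*

*(i) If $m>k$ is an integer and $d\ge k+m+1$, every $k$-vector algorithm has price at least*
$$\frac1{12}\Big(1-\frac km\Big)T^{1/(4m-2)}.$$

*(ii) Some $k$-vector algorithm has price at most $8T^{1/(4k+2)}$.*

Taking $m=k+1$ shows that the best price is $\Theta(T^{1/(4k+2)})$ for fixed $k$ and $d\ge2k+2$. Taking $m=2k$ shows that price $\pi\ge1$ requires
$$k\ge\min\Big\{\frac d3,\ \frac{\ln T}{8\ln(24\pi)}\Big\}.$$

*Remark 1.* The proof uses a piecewise constant comparator and bounds its number of switches. By Cauchy–Schwarz, the bound in (i) therefore also applies to any $\pi$ such that the static regret is at most $\pi\sqrt{|I|}$ on every interval $I$. Theorem 1 concerns the linear problem, on which the analysis of DM²L rests. It is not a lower bound on the dueling regret itself.

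### 4.2 Experts as the Digits of a Counter

Our method, Counter Gradient Descent (CGD), rounds vectors to lattices, so it falls outside Definition 1. It consists of a counter and an outer algorithm. We describe it for $R=1$, and the general case follows by scaling. Set
$$n=d+1,\qquad q=\lceil\sqrt n\rceil,\qquad p=3\lceil\sqrt T\rceil,\qquad J=\lfloor\log_{64}T\rfloor .$$

**Counter.** In each round, Algorithm 1 outputs $\mathbf x_t\in\mathbb R^n$ and receives an input $\mathbf h_t$ satisfying
$$\|\mathbf h_t\|\le1,\qquad\langle\mathbf h_t,\mathbf x_t\rangle\le0,\qquad\mathbf h_t\in\tfrac1{pq}\mathbb Z^n.\tag{1}$$
It stores digits $\mathbf D_0,\dots,\mathbf D_J\in\mathbb R^n$. The input is added to $\mathbf D_0$, and a digit that has grown too large passes a carry to the next one. Level $j$ is visited once every $8^j$ rounds, with offsets $o_0=0$ and $o_j=8^{j-1}$ for $j\ge1$.

Expert $j$ is the partial sum $\mathbf A_j=\mathbf D_0+\dots+\mathbf D_j$, which is never computed. Its weight $\eta_j$ doubles at each carry out of level $j$, and is halved every $64^j$ rounds down to a floor. The ideal output is
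$$\bar{\mathbf x}=\sum_j\eta_j\mathbf A_j=\sum_i\Big(\sum_{j\ge i}\eta_j\Big)\mathbf D_i .\tag{2}$$
To save time, the algorithm replaces the inner sum by a slightly outdated copy $\beta_i$.

---
**Algorithm 1** CGD: Counter

1. Set $\mathbf D_j=\mathbf 0$, $\eta_j=8^j$ and $\beta_j=\sum_{i=j}^J8^i$ for $0\le j\le J$. Set $\beta_{J+1}=0$.
2. For $t=1,\dots,T$:
   - Output $\mathbf x_t=\sum_j\beta_j\mathbf D_j$.
   - Receive $\mathbf h_t$ and add it to $\mathbf D_0$.
   - For each $j\in\{0,\dots,J\}$ with $t\equiv o_j\pmod{8^j}$, in increasing order:
     - *Carry.* If $\|\mathbf D_j\|\ge6\cdot8^j$, obtain $\mathbf G$ by rounding each coordinate of $\mathbf D_j$ toward zero to a multiple of $8^j/q$. Subtract $\mathbf G$ from $\mathbf D_j$, add it to $\mathbf D_{j+1}$ if $j<J$, and double $\eta_j$.
     - *Decay.* If $t\equiv o_j\pmod{64^j}$, set $\eta_j\leftarrow\max\{\eta_j/2,\,8^j\}$.
     - *Refresh.* Set $\beta_j\leftarrow\beta_{j+1}+\eta_j$.
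---

**Outer Algorithm.** Algorithm 2 turns $\mathbf x_t$ into a point of $\mathcal W$, and turns $\mathbf g_t$ into an input satisfying (1).

---
**Algorithm 2** CGD: Outer Algorithm (round $t$)

1. Receive $\mathbf x_t=(\mathbf y_t,s_t)\in\mathbb R^d\times\mathbb R$ from Algorithm 1.
2. If $s_t\le0$, play $\mathbf w_t=\Pi_{\mathcal W}[\mathbf 0]$ and set $\mathbf h_t'=(\mathbf 0,2)$.
3. If $s_t>0$:
   - Play $\mathbf w_t=\Pi_{\mathcal W}[\mathbf y_t/s_t]$ and receive $\mathbf g_t$.
   - Let $\boldsymbol\nu_t$ be the unit vector along $\mathbf y_t/s_t-\mathbf w_t$, or $\mathbf 0$ if this difference vanishes.
   - Set $\mathbf g_t'=\mathbf g_t-\max\{0,\langle\mathbf g_t,\boldsymbol\nu_t\rangle\}\boldsymbol\nu_t$ and $\mathbf h_t'=(\mathbf g_t',-\langle\mathbf g_t',\mathbf w_t\rangle)$.
4. Round each coordinate of $\mathbf h_t'/3$ to a multiple of $1/(pq)$, downward where $\mathbf x_t$ is nonnegative and upward elsewhere. Send the result $\mathbf h_t$ to Algorithm 1.
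---

**Theorem 2.** *For every sequence $\mathbf g_t\in\mathbb B$, every interval $I\subseteq[T]$ and every sequence $\mathbf z$ in $\mathcal W$, CGD satisfies*
$$\mathrm{Reg}_I(\mathbf z)\le1000\sqrt{R|I|\Big(R\log_2\frac{2T}{|I|}+P_I(\mathbf z)\Big)}.$$
*It stores $O(d+\log T)$ words. After initializing them, it uses one projection and $O(d)$ further operations in every round.*

For $I=[T]$ this is the optimal rate $O(\sqrt{TR(R+P)})$, with no logarithmic factor. The next theorem shows that the memory cannot be reduced, even for a fixed comparator.

**Theorem 3.** *Let $\mathcal W=\mathbb B$ and $d\ge2$. Suppose a deterministic algorithm keeps only $b$ bits and the round index between rounds, and has regret at most $\pi\sqrt T$ against every fixed comparator. Then*
$$b+1\ge\frac{d-1}2\log_2\frac T{8d\pi^2}.$$

*Remark 2.* For $\log T\le d\le T^{0.9}$, deterministic algorithms with optimal regret thus need $\Theta(d\log T)$ bits, whether the path length is zero or unknown. Reading $\mathbf g_t$ takes time $\Omega(d)$. In this range, adapting to non-stationarity costs only a constant factor in regret, time and memory simultaneously.

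### 4.3 Application to DBGD-type Algorithms

Assume $r\mathbb B\subseteq\mathcal W$ and fix an exploration radius $\delta\in(0,r)$. We run CGD on $(1-\delta/r)\mathcal W$. In round $t$ we draw $\mathbf u_t$ uniformly from $\mathbb S$, compare $\mathbf w_t$ with $\mathbf w_t'=\mathbf w_t+\delta\mathbf u_t\in\mathcal W$, and return $\mathbf g_t=\mathbb I_{\{\mathbf w_t'\succ\mathbf w_t\}}\mathbf u_t$ to CGD. We make the following assumptions.

- Each $v_t$ is concave and $L_v$-Lipschitz. Concavity is assumed in [17] and enters [13] through its Lemma 2.
- The link is continuously differentiable, with $\sigma(0)=1/2$ and $0\le\sigma'\le L_\sigma$.
- For some $\lambda\ge1$, we have $\sigma'\ge L_\sigma/\lambda$ on $[-L_v\delta,L_v\delta]$.

**Theorem 4.** *Let $L=L_\sigma L_v$. With the time and memory of Theorem 2, every interval $I$ satisfies*
$$\mathbb E[\mathrm{DR}(I)]\le\frac{2000\lambda d}\delta\sqrt{R|I|\Big(R\log_2\frac{2T}{|I|}+C_I\Big)}+\frac{7\lambda LR}r\,\delta|I|.$$
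*In particular, if $\delta=\sqrt{dr/L}\,T^{-1/4}<r$, then*
$$\mathbb E[\mathrm{DR}([T])]=O\Big(\lambda\sqrt{dL/r}\,\sqrt{R^2+RC_T}\;T^{3/4}\Big).$$

Theorem 2 holds for arbitrary vectors $\mathbf g_t\in\mathbb B$. CGD can therefore also replace the pool of experts in the multileaving and null-space variants M³L and NM²L of [13], with the same guarantee on the linear regret.

## 5 Analysis

We prove the four theorems in order.

### 5.1 Proof of Theorem 1

**Lower bound.** Let $\rho=T^{1/(4m-2)}$. If $\rho<2$, choose each $\mathbf g_t$ to be a unit vector orthogonal to $\mathbf w_t$ and to $\sum_{s<t}\mathbf g_s$. The static regret is then $\sqrt T$, which suffices. So assume $\rho\ge2$, and set
$$\mu_j=\frac{\rho^{2j-1}}{4\sqrt T},\qquad j=1,\dots,m.$$
Then $\mu_m=1/4$ and $\sum_j\mu_j^2\le1/15$.

The adversary maintains $m$ orthonormal *targets* $\boldsymbol\theta_{t,1},\dots,\boldsymbol\theta_{t,m}$, the columns of a matrix $\Theta_t$. One of them will serve as the comparator. Let $\Pi_t$ be the orthogonal projector onto $E_t$, and let
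$$M_t=\Theta_t^\top\Pi_t\Theta_t .$$
This matrix is positive semidefinite and has rank at most $k$. The initial targets are chosen orthogonal to $E_1$, so $M_1=0$. We maintain the invariant
$$M_t(j,j)\le\tfrac5{16},\qquad|M_t(i,j)|\le\tfrac18\,2^{-|i-j|}\quad(i\ne j).\tag{3}$$
Under (3), the absolute off-diagonal entries of any row sum to less than $1/4$. In particular, $\|M_t\|\le9/16$.

*Choosing the gradient.* Call target $j$ *exposed* if $M_t(j,j)<1/4$. Define $\mathbf a_t\in\mathbb R^m$ by $a_{t,j}=\mu_j$ if $j$ is exposed and $a_{t,j}=0$ otherwise. Put
$$\mathbf b_t=(\mathrm{Id}-\Pi_t)\,\Theta_t\,(\mathrm{Id}-M_t)^{-1}\mathbf a_t .$$
Then $\mathbf b_t\perp E_t$, $\Theta_t^\top\mathbf b_t=\mathbf a_t$, and
$$\|\mathbf b_t\|^2=\mathbf a_t^\top(\mathrm{Id}-M_t)^{-1}\mathbf a_t\le\tfrac{16}7\cdot\tfrac1{15}<1.$$
Since $d>k+m$, there is a unit vector $\mathbf e_t$ orthogonal to $E_t$ and to all targets, and hence to $\mathbf b_t$. The adversary plays $\mathbf g_t=\mathbf b_t+\sqrt{1-\|\mathbf b_t\|^2}\,\mathbf e_t$, so that
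$$\|\mathbf g_t\|=1,\qquad\mathbf g_t\perp E_t,\qquad\Theta_t^\top\mathbf g_t=\mathbf a_t.\tag{4}$$

*Replacing targets.* By (4) and Definition 1, $\Pi_{t+1}\preceq\Pi_t+\mathbf g_t\mathbf g_t^\top$. Therefore
$$M_t^+:=\Theta_t^\top\Pi_{t+1}\Theta_t=M_t+\mathbf a_t\mathbf a_t^\top-Q_t\quad\text{for some }Q_t\succeq0.\tag{5}$$
Say that a pair $i<j$ *fires* if $|M_t^+(i,j)|>2^{i-j}/8$. The adversary replaces every target $j$ that is the larger index of a firing pair. It does so one target at a time, choosing a unit vector orthogonal to $E_{t+1}$ and to the other current targets.

Thus $M_{t+1}$ is $M_t^+$ with the replaced rows and columns set to zero. A diagonal entry grows only when it is below $1/4$, and then by at most $1/16$. Hence (3) is preserved.

**Lemma 1.** *In every round, at least $m-k$ targets are exposed.*

*Proof.* By (3), the principal submatrix of $M_t$ on the unexposed targets is strictly diagonally dominant, and so nonsingular. Its order is at most $\operatorname{rank}M_t\le k$. ∎

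**Lemma 2.** *Target $j$ is replaced at most $64\mu_j^2T/\rho^2$ times.*

*Proof.* Diagonal entries start at zero, stay nonnegative, and do not increase under replacements. So (5) gives $\sum_tQ_t(i,i)\le\mu_i^2T$ for every $i$. Since $Q_t\succeq0$, Cauchy–Schwarz yields
$$\sum_t|Q_t(i,j)|\le\sum_t\sqrt{Q_t(i,i)\,Q_t(j,j)}\le\mu_i\mu_jT.$$
By (5), the absolute value of entry $(i,j)$ thus increases by at most $2\mu_i\mu_jT$ in total. Whenever the pair fires, this value drops from above $2^{i-j}/8$ to zero. So the pair fires at most $16\cdot2^{j-i}\mu_i\mu_jT$ times. Finally,
$$\sum_{i<j}2^{j-i}\mu_i\le\mu_j\sum_{l\ge1}(2/\rho^2)^l\le4\mu_j/\rho^2,$$
and the claim follows. ∎

By Lemma 1, some target $j$ is exposed in at least $(1-k/m)T$ rounds. Take $\mathbf z_t=\boldsymbol\theta_{t,j}$. By (4), the learner earns zero in every round, so
$$\mathrm{Reg}_{[T]}(\mathbf z)\ge(1-k/m)\,\mu_jT.$$
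Each replacement adds at most 2 to the path length, and $1\le16\mu_j^2T/\rho^2$. Lemma 2 therefore gives $1+P_{[T]}(\mathbf z)\le144\mu_j^2T/\rho^2$. Hence the price is at least $(1-k/m)\rho/12$.

**Upper bound.** Now let $\rho=\max\{2,T^{1/(4k+2)}\}$ and write $P=P_{[T]}(\mathbf z)$. Run projected gradient ascent with the $k$ step sizes $\gamma_i=\rho^{2i-1}/\sqrt T$. Average the iterates by Hedge, with learning rate $1/\sqrt T$ and prior weights at least $1/(i(i+1))$. This is a $k$-vector algorithm. The standard bounds for gradient descent [21; 13, Section 5.1] and Hedge [5] give, for every $i$,
$$\mathrm{Reg}_{[T]}(\mathbf z)\le\frac{5+2P}{2\gamma_i}+\frac{\gamma_iT}2+\sqrt T\Big(\ln(i(i+1))+\frac12\Big).$$

If $\rho^{2i-2}\le\sqrt{1+P}\le\rho^{2i}$ for some $i\le k$, the right side is at most $(3\rho+2)\sqrt{T(1+P)}$. Otherwise $\sqrt{1+P}>\rho^{2k}\ge\sqrt T/\rho$, and the trivial bound $2T$ is at most $2\rho\sqrt{T(1+P)}$. So the price is at most $4\rho\le8T^{1/(4k+2)}$. ∎

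### 5.2 Proof of Theorem 2

We first analyze Algorithm 1 for arbitrary inputs satisfying (1). An input is added to every $\mathbf A_j$. A carry at level $j$ subtracts $\mathbf G$ from $\mathbf A_j$ and changes no other partial sum. Put $\mathbf A_{-1}=\mathbf 0$.

**Lemma 3.** *At all times, $\|\mathbf A_j\|\le8^{j+1}$ and $\|\mathbf D_j\|\le9\cdot8^j$. At a carry of level $j$, we have $\|\mathbf A_j\|\ge5\cdot8^j$ just before it, $\|\mathbf A_j\|\le2\cdot8^j$ just after it, and $\|\mathbf G\|\le9\cdot8^j$.*

*Proof.* We use induction on $j$, so assume $\|\mathbf A_{j-1}\|\le8^j$ at all times. After a carry, each coordinate of $\mathbf D_j$ has absolute value below $8^j/q$, so $\|\mathbf D_j\|\le8^j$.

Hence $\|\mathbf D_j\|\le6\cdot8^j$ initially and after every visit to level $j$. At those moments $\|\mathbf A_j\|\le7\cdot8^j$. At most $8^j$ inputs arrive before the next visit, so $\|\mathbf A_j\|\le8^{j+1}$ throughout. The remaining claims follow from $\mathbf A_j=\mathbf A_{j-1}+\mathbf D_j$ and $\|\mathbf G\|\le\|\mathbf D_j\|$. ∎

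Next we bound the error caused by the outdated coefficients. Assign the *cost* $64^j|\Delta|$ to a change of $\eta_j$ by $\Delta$. Let $\bar{\mathbf x}_t$ be the value of (2) at the start of round $t$.

**Lemma 4.** *For every $t$, the sum $2\sum_{s\le t}\|\bar{\mathbf x}_s-\mathbf x_s\|$ is at most the total cost of the weight changes made before round $t$.*

*Proof.* The refresh rule is linear. Thus $\beta_i$ equals its initial value plus those changes of the weights $\eta_j$, $j\ge i$, that have reached level $i$. A change of $\eta_j$ reaches level $j$ in the same round. Once it has reached level $i+1$, it reaches level $i$ within $8^i$ further rounds.

A change $\Delta$ of $\eta_j$ therefore contributes to $\bar{\mathbf x}_s-\mathbf x_s$ in at most $\sum_{i<j}8^i\le8^j/7$ rounds. In each of them, its contribution has norm at most $|\Delta|\sum_{i<j}\|\mathbf D_i\|\le\frac97\,8^j|\Delta|$. Its total contribution is at most $\frac9{49}\,64^j|\Delta|$, which is less than half its cost. ∎

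The key step is that the sign condition in (1) keeps every weight small.

**Lemma 5.** *At all times, $8^j\le\eta_j\le3\cdot8^j\,(T/64^j)^{3/2}$.*

*Proof.* The ratio $\eta_j/8^j$ is always one of $1,2,4,\dots$, which gives the lower bound. Let $\tau_j\in[0,64^j]$ be the number of inputs remaining until the next scheduled decay of level $j$. Define
$$\Phi=\sum_{j=0}^J\eta_j\big(\|\mathbf A_j\|^2+2\cdot64^j+\tau_j\big).$$
Four kinds of steps change $\Phi$.

- *An input.* Each $\|\mathbf A_j\|^2$ grows by at most $2\langle\mathbf h_t,\mathbf A_j\rangle+1$, and each $\tau_j$ drops by 1. By (1), $\Phi$ grows by at most $2\langle\mathbf h_t,\bar{\mathbf x}_t\rangle\le2\|\bar{\mathbf x}_t-\mathbf x_t\|$.
- *A carry that doubles a weight $\eta$ at level $j$.* By Lemma 3, the $j$-th term goes from at least $\eta(27\cdot64^j+\tau_j)$ to at most $2\eta(6\cdot64^j+\tau_j)$. It drops by at least $14\cdot64^j\eta$, which exceeds the cost of the change.
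- *A decay that halves a weight $\eta$ at level $j$.* The $j$-th term goes from $\eta(\|\mathbf A_j\|^2+2\cdot64^j)$ to $\frac\eta2(\|\mathbf A_j\|^2+3\cdot64^j)$. It drops by at least $64^j\eta/2$, which is the cost of the change.
- *A decay with $\eta_j=8^j$.* Only $\tau_j$ changes, and $\Phi$ grows by $8^j64^j$. This happens at most $1+T/64^j\le2T/64^j$ times at level $j$.

By Lemma 4, at every moment the total decrease from the second and third kinds covers the total increase from the first. Initially $\Phi\le3T\sum_j8^j$. Hence, at all times,
$$\Phi\le5T\sum_{j\le J}8^j\le6T^{3/2}.$$
The upper bound follows from $2\cdot64^j\eta_j\le\Phi$. ∎

Small weights mean few carries, and few carries mean that no slowly moving sequence correlates well with the inputs.

**Lemma 6.** *Let $I$ be an interval, let $\boldsymbol\zeta_t\in\mathbb R^n$ satisfy $\|\boldsymbol\zeta_t\|\le1$, and put $\Gamma=\log_2(2T/|I|)+P_I(\boldsymbol\zeta)$. Then*
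$$\sum_{t\in I}\langle\mathbf h_t,\boldsymbol\zeta_t\rangle\le225\sqrt{|I|\,\Gamma}.$$

*Proof.* If $\Gamma>|I|$, the trivial bound $|I|$ suffices. Otherwise choose $j$ with $64^j\le|I|/\Gamma<64^{j+1}$. Since $\Gamma\ge1$, we have $0\le j\le J$. Write $\ell=\log_2(T/64^j)$.

By Lemma 5, $\log_2(\eta_j/8^j)$ stays in $[0,\,2+\frac32\ell]$. A carry raises it by 1, and a decay lowers it by at most 1. Level $j$ has at most $1+|I|/64^j$ decays in $I$. It therefore has at most $3+\frac32\ell+|I|/64^j$ carries in $I$.

Let $\mathbf A_j^t$ be the value of $\mathbf A_j$ at the end of round $t$. Let $\mathbf G_t$ be the carry of level $j$ in round $t$, or $\mathbf 0$ if there is none. Then $\mathbf h_t=\mathbf A_j^t-\mathbf A_j^{t-1}+\mathbf G_t$. Summation by parts and Lemma 3 give
$$\begin{aligned}\sum_{t\in I}\langle\mathbf h_t,\boldsymbol\zeta_t\rangle&\le8^{j+1}\big(2+P_I(\boldsymbol\zeta)\big)+9\cdot8^j\Big(3+\tfrac32\ell+\frac{|I|}{64^j}\Big)\\&\le9\cdot8^j\Big(5+P_I(\boldsymbol\zeta)+\tfrac32\ell\Big)+\frac{9|I|}{8^j}.\end{aligned}$$
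The choice of $j$ gives $\ell\le\log_2(T/|I|)+6+\log_2\Gamma$. So the last parenthesis is at most $14+3\Gamma\le17\Gamma$. Moreover, $8^j\le\sqrt{|I|/\Gamma}\le8^{j+1}$. The total is at most $(153+72)\sqrt{|I|\,\Gamma}$. ∎

**Regret.** Take $R=1$. We claim that for every $\mathbf z\in\mathcal W$,
$$\|\mathbf h_t'\|\le2,\qquad\langle\mathbf h_t',\mathbf x_t\rangle\le0,\qquad\langle\mathbf g_t,\mathbf z-\mathbf w_t\rangle\le\langle\mathbf h_t',(\mathbf z,1)\rangle.\tag{6}$$
If $s_t\le0$, all three are immediate. If $s_t>0$, the first follows from $\|\mathbf g_t'\|\le\|\mathbf g_t\|\le1$. The second holds because
$$\langle\mathbf h_t',\mathbf x_t\rangle=s_t\langle\mathbf g_t',\mathbf y_t/s_t-\mathbf w_t\rangle\quad\text{and}\quad\langle\mathbf g_t',\boldsymbol\nu_t\rangle\le0.$$
For the third, note that $\langle\mathbf h_t',(\mathbf z,1)\rangle=\langle\mathbf g_t',\mathbf z-\mathbf w_t\rangle$, and that $\langle\boldsymbol\nu_t,\mathbf z-\mathbf w_t\rangle\le0$ by the projection property.

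Rounding moves $\mathbf h_t'/3$ by at most $1/p\le1/3$, and does not increase its inner product with $\mathbf x_t$. So (1) holds. Apply Lemma 6 to $\boldsymbol\zeta_t=(\mathbf z_t,1)/\sqrt2$, whose path length is at most that of $\mathbf z$. By (6) and $|I|/p\le\sqrt{|I|}/3$,
$$\mathrm{Reg}_I(\mathbf z)\le3\sqrt2\Big(\sum_{t\in I}\langle\mathbf h_t,\boldsymbol\zeta_t\rangle+\frac{|I|}p\Big)\le1000\sqrt{|I|\,\Gamma}.$$
Scaling by $R$ gives the stated bound.

**Memory.** For $j\ge1$, the digit $\mathbf D_j$ always lies in $(8^{j-1}/q)\mathbb Z^n$. By Lemma 3, the integer vector $q\mathbf D_j/8^{j-1}$ has Euclidean norm at most $72q$. Its $\ell_1$ norm is therefore at most $72q\sqrt n\le144n$.

Encode each coordinate by a sign bit, its absolute value in unary, and a terminating zero. The digit then fits in a fixed block of $146n$ bits, and can be decoded or encoded in $O(n)$ time. The $J$ blocks together occupy $O(d\log T)$ bits, which is $O(d)$ words.

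By Lemma 5, the numbers $\eta_j$ and $\beta_j$ are integers of size $O(T^{3/2})$, so they occupy $O(\log T)$ words. We also store $\mathbf D_0$ and $\mathbf x=\sum_j\beta_j\mathbf D_j$. Their coordinates are multiples of $1/(pq)$ of size polynomial in $T$, so they occupy $O(d)$ words.

**Time.** A level $j\ge1$ is visited exactly when the lowest nonzero octal digit of $t$ equals 1 and has position $j-1$. Each round thus visits level 0 and at most one other level, which is found from the lowest set bit of $t$.

An input adds $\beta_0\mathbf h_t$ to $\mathbf x$. A visit to level $j$ alters only the terms $\beta_j\mathbf D_j$ and $\beta_{j+1}\mathbf D_{j+1}$ of $\mathbf x$. We subtract these terms before the visit and add their new values afterward. All of this is exact and takes $O(d)$ word operations. Algorithm 2 adds one projection and $O(d)$ operations. ∎

### 5.3 Proof of Theorem 3

Let $\varepsilon=2^{-(b+1)/(d-1)}$. We construct one sequence of memory states by induction on $t$. The state in round $t$ determines $\mathbf w_t$. By a volume argument, the unit ball of a hyperplane orthogonal to $\mathbf w_t$ contains at least $\varepsilon^{-(d-1)}=2^{b+1}$ points at pairwise distance at least $\varepsilon$. Two of them, $\mathbf g_t^+$ and $\mathbf g_t^-$, lead to the same next state.

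Every sequence of choices between $\mathbf g_t^+$ and $\mathbf g_t^-$ produces these same states, and the learner earns zero on it. For $\mathbf z$ uniform in $\{\pm1/\sqrt d\}^d$, Khintchine's inequality gives $\mathbb E|\langle\mathbf z,\mathbf v\rangle|\ge\|\mathbf v\|/\sqrt{2d}$ for every $\mathbf v$. So some unit vector $\mathbf z$ satisfies
$$\sum_t|\langle\mathbf z,\mathbf g_t^+-\mathbf g_t^-\rangle|\ge\frac{\varepsilon T}{\sqrt{2d}}.$$
Relabel each pair so that the inner product is nonnegative. Then either $\mathbf g^+$ with comparator $\mathbf z$, or $\mathbf g^-$ with comparator $-\mathbf z$, gives regret at least $\varepsilon T/\sqrt{8d}$. Hence $\varepsilon\le\pi\sqrt{8d/T}$, which is the claim. ∎

### 5.4 Proof of Theorem 4

Let $\mathbf z_t=(1-\delta/r)\mathbf w_t^*$ and $\Delta_t=v_t(\mathbf w_t^*)-v_t(\mathbf w_t)\ge0$. Condition on the past, and let $X$ be uniform in $\mathbf w_t+\delta\mathbb B$. As in [9, 17], the divergence theorem gives
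$$\mathbb E_t[\mathbf g_t]=\frac\delta d\,\mathbb E_t\big[\sigma'\big(v_t(X)-v_t(\mathbf w_t)\big)\nabla v_t(X)\big].$$
The factor $\sigma'$ here lies in $[L_\sigma/\lambda,\,L_\sigma]$. By concavity and the Lipschitz property,
$$\langle\nabla v_t(X),\mathbf z_t-\mathbf w_t\rangle\ge v_t(\mathbf w_t^*)-v_t(X)-L_v\Big(\delta+\frac{\delta R}r\Big)\ge\Delta_t-\frac{3L_v\delta R}r.$$
Therefore
$$L_\sigma\Delta_t\le\frac{\lambda d}\delta\,\mathbb E_t\langle\mathbf g_t,\mathbf z_t-\mathbf w_t\rangle+\frac{3\lambda L\delta R}r.$$
The dueling regret of round $t$ is at most $2L_\sigma\Delta_t+L\delta$. Sum over $I$, take expectations, and apply Theorem 2 with $P_I(\mathbf z)\le C_I$. ∎

## 6 Conclusion and Future Work

The logarithmic pool of experts in DM²L cannot be replaced by $o(\log T)$ linearly updated vectors without losing optimal regret in the underlying linear problem. It can, however, be compressed. With $O(1)$ bits per coordinate for each expert, optimal dynamic regret and a guarantee on every interval are available in the time of one gradient descent. The memory also matches once $d\ge\log T$.

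Our lower bounds concern deterministic algorithms, and it remains open whether private randomness reduces the number of vectors needed. We also do not know whether the additive $O(\log T)$ words can be removed in very low dimension. Finally, we have not run experiments, and the constants of CGD would need tuning before a comparison on ranking data.

## References

1. Abernethy, J., Bartlett, P.L., Hazan, E.: Blackwell approachability and no-regret learning are equivalent. In: COLT (2011)
2. Abernethy, J., Bartlett, P.L., Rakhlin, A., Tewari, A.: Optimal strategies and minimax lower bounds for online convex games. In: COLT (2008)
3. Arjevani, Y., Shalev-Shwartz, S., Shamir, O.: On lower and upper bounds in smooth and strongly convex optimization. Journal of Machine Learning Research **17** (2016)
4. Avizienis, A.: Signed-digit number representations for fast parallel arithmetic. IRE Transactions on Electronic Computers **EC-10** (1961)
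5. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
6. Cutkosky, A.: Parameter-free, dynamic, and strongly-adaptive online learning. In: ICML (2020)
7. Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. In: COLT (2018)
8. Daniely, A., Gonen, A., Shalev-Shwartz, S.: Strongly adaptive online learning. In: ICML (2015)
9. Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: SODA (2005)
10. Jacobsen, A., Cutkosky, A.: Parameter-free mirror descent. In: COLT (2022)
11. Jun, K.S., Orabona, F., Wright, S., Willett, R.: Improved strongly adaptive online learning using coin betting. In: AISTATS (2017)
12. Liu, X., Baudry, D., Zimmert, J., Rebeschini, P., Akhavan, A.: Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980 (2025)
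13. Lu, S., Miao, Y., Yang, P., Hu, Y., Zhang, L.: Non-stationary dueling bandits for online learning to rank. In: APWeb-WAIM (2022)
14. Lu, Y., Jadav, H., Pedramfar, M., Singh, R., Aggarwal, V.: Online convex optimization with dueling feedback. arXiv:2608.15050 (2026)
15. Lu, Z., Hazan, E.: On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646 (2022)
16. Vovk, V.: Continuous-time trading and the emergence of volatility. Electronic Communications in Probability **13** (2008)
17. Yue, Y., Joachims, T.: Interactively optimizing information retrieval systems as a dueling bandits problem. In: ICML (2009)
18. Zhang, L., Lu, S., Yang, T.: Minimizing dynamic regret and adaptive regret simultaneously. In: AISTATS (2020)
19. Zhang, L., Lu, S., Zhou, Z.H.: Adaptive online learning in dynamic environments. In: NeurIPS (2018)
20. Zhao, P., Xie, Y.F., Zhang, L., Zhou, Z.H.: Efficient methods for non-stationary online learning. In: NeurIPS (2022)
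21. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)
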